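# A two-sided comparison of GMRES with processes in which simple eigenvalues are missing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The superlinear convergence of GMRES is usually explained by a theorem of Van der Vorst and Vuik: once Ritz values have located some eigenvalues, the residuals are bounded in terms of a process without these eigenvalues. We prove, in exact arithmetic, a comparison that holds in both directions and needs no condition on Ritz values or spectral gaps. Let the matrix be diagonalizable, with eigenvector condition number $\kappa$. For every step $k$ before termination and $1\le m\le k$ we give an explicit random choice of $m$ eigenvalues, and a GMRES process in which they are missing. From step $k$ on, the squared residual norm of this process is never smaller than the actual one, and its mean is larger by at most the factor $1+m\kappa^2/(k-m+1)$. This factor is best possible. With a modified factor, Jordan blocks are allowed among the eigenvalues that are kept. For diagonalizable matrices we also show that deleting one eigenvalue per step, in a suitable order, reproduces every residual norm up to a factor $O(\kappa k\log k)$.

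## Introduction

This paper is concerned with the question how much of the convergence behaviour of GMRES [13] is accounted for by the disappearance of eigenvalues from the process.

Our starting point is the theorem of Van der Vorst and Vuik [18], which carries an analysis of conjugate gradients [17] over to GMRES. Let $A$ be diagonalizable, with eigenvalues $\lambda_j$ and eigenvector condition number $\kappa$, and let $\theta$ be a Ritz value at step $k$. Their Theorem 1 gives for the GMRES residuals

$$\|r_{k+\ell}\|\le \kappa F\,\|r'_\ell\|,\qquad F=\max_{\lambda_j\ne\lambda_1}\left|\frac{1-\lambda_j/\lambda_1}{1-\lambda_j/\theta}\right|. \tag{1}$$

Here $r'_\ell$ belongs to a GMRES process that starts from the $k$-th residual of the Full Orthogonalization Method (FOM), with the component for $\lambda_1$ set to zero. They also treat Jordan blocks and groups of eigenvalues.

Cao [1] removed FOM from the analysis by using harmonic Ritz values. Dolean, Marchand, Modave and Raynaud [5] extended his bound to groups of eigenvalues, with eigenvalue condition numbers or resolvent norms in place of $\kappa$. Simoncini and Szyld [15] measure instead how well the Krylov subspace approximates an invariant subspace.

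These results are upper bounds, and they rely on an approximation that need not have taken place. The factor $F$ has poles, and Ritz values of a general matrix can behave arbitrarily [6]. Moreover, (1) cannot be reversed. Even for a diagonal matrix with $\theta$ close to $\lambda_1$, its right-hand side may be too large by any factor (see Section 3).

We delete a set $S$ of $m$ eigenvalues by multiplying $r_0$ by the corresponding factors $I-A/\lambda_j$. We count this as $m$ steps, continue with GMRES, and call the residuals $r^S_N$. For diagonalizable $A$, any step $k$ before termination, and $1\le m\le k$, our main result is that

$$\|r_{k+\ell}\|^2\le \mathbb E\,\|r^S_{k+\ell}\|^2\le\Bigl(1+\frac{m\kappa^2}{k-m+1}\Bigr)\|r_{k+\ell}\|^2\qquad\text{for all }\ell\ge0 .$$

The mean is taken over an explicit distribution of $S$ that does not depend on $\ell$. The factor involves neither the order of $A$ nor its spectrum, and it cannot be improved. The set $S$ is supplied by the theorem and cannot be prescribed. Thus the theorem does not assert that GMRES always accelerates. It asserts that the convergence that does occur is reproduced by the deletion of eigenvalues.

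Residual norms at a single step have been related to subsets of the spectrum before. For normal matrices Ipsen [9] gives estimates in terms of $k+1$ eigenvalues, and Liesen and Tichý [10] do so for the worst case. Their general estimates contain factors that grow with the number of eigenvalues. Exact expressions, as sums over all subsets, are given in [7] and [12].

Our main tool is volume sampling [4], [3]. For a normal matrix, $m=k$ and $\ell=0$, our inequality amounts to a least squares identity of Dereziński and Warmuth [3], applied to a Krylov matrix. The sharpness of that identity for general least squares problems is shown in [8]. To obtain one ordering of the eigenvalues for all steps we use a theorem of Lyons [11], as Shah and Urschel [14] have done for row pivoting in Gaussian elimination.

Section 1 contains the definition of the comparison process and the facts that we need about volume sampling. In Section 2 we prove the comparison theorems and relate them to the bounds in [18]. The examples in Section 3 establish the sharpness of the main result and show its limits.

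## 1 Definitions and Preliminaries

Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $r_0=b-Ax_0\ne0$. Norms are Euclidean and arithmetic is exact. We write $K^k=\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$, and $\Pi^1_k$ for the complex polynomials $h$ of degree at most $k$ with $h(0)=1$. The GMRES residual $r_k=p_k(A)r_0$, with $p_k\in\Pi_k^1$, satisfies

$$\|r_k\|=\min_{h\in\Pi_k^1}\|h(A)r_0\|,\qquad r_k\perp AK^k. \tag{2}$$

The method acts only in the smallest invariant subspace that contains $r_0$. We restrict $A$ to this subspace, and so assume throughout that $K^n=\mathbb C^n$. Then $h(A)r_0=0$ if and only if $h$ is a multiple of $\psi(t)=\det(I-tA^{-1})$, and GMRES terminates at step $n$ exactly. Every eigenvalue is now either simple or defective.

For a diagonalizable matrix this restriction does not increase the eigenvector condition number. Indeed, let $X$ be the eigenvector matrix and split $X^{-1}r_0$ into the parts that belong to the distinct eigenvalues. The nonzero parts, normalized, are the orthonormal columns of a matrix $Q$, and $XQ$ is an eigenvector basis of the subspace.

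Let $\lambda_1,\dots,\lambda_s$ be simple eigenvalues of $A$. They are the candidates for deletion. The other $d=n-s$ eigenvalues, counted with multiplicity, include all the defective ones. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, and choose $X,Y\in\mathbb C^{n\times s}$ with

$$AX=X\Lambda,\qquad Y^*A=\Lambda Y^*,\qquad Y^*X=I .$$

We set $\kappa=\|X\|\,\|Y\|\ge1$ and $\gamma=Y^*r_0$. For every polynomial $h$ we have

$$Y^*h(A)r_0=h(\Lambda)\gamma , \tag{3}$$

and no $\gamma_j$ is zero, since $K^n=\mathbb C^n$. Whenever we assume that $A$ is diagonalizable we take $d=0$, so that $Y^*=X^{-1}$ and $\kappa$ is the condition number of $X$.

**Definition 1** *Let $\pi$ be a divisor of $\psi$ of degree $m$, with $\pi(0)=1$. The comparison process for $\pi$ is GMRES with starting residual $\pi(A)r_0$. For $N\ge m$ its residual after $N-m$ steps is denoted by $r_N^\pi$. For $S\subset\{1,\dots,s\}$ we put $\pi_S(t)=\prod_{j\in S}(1-t/\lambda_j)$ and write $r_N^S$ for $r_N^{\pi_S}$.*

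By (3), the eigenvalues with index in $S$ take no part in the process for $\pi_S$. This process may be complex when $A$ is real. From (2) we obtain

$$\|r_N^\pi\|=\min\{\|h(A)r_0\| : h\in\Pi_N^1,\ \pi \text{ divides } h\}\ \ge\ \|r_N\| . \tag{4}$$

In particular $r_N^\pi=0$ for $N\ge n$. The bounds in [18], [1] and [5] are derived from trial polynomials that vanish at the deleted eigenvalues. By (4) they are also upper bounds for $\|r^\pi_{k+\ell}\|$. For the same eigenvalues, the comparison in Definition 1 is therefore at least as accurate as each of them.

Below, $z_S$ and $M_S$ denote the entries of a vector and the rows of a matrix with index in $S$, and $P_{SS}$ denotes a principal submatrix.

**Definition 2** *Let $P$ be the orthogonal projector onto a subspace $W\subset\mathbb C^s$ of dimension $\nu$, and let $1\le m\le\nu$. The volume distribution on the sets $S\subset\{1,\dots,s\}$ with $m$ elements is*

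$$\mu_{W,m}(S)=\det(P_{SS})\Big/\binom{\nu}{m}.$$

The sum $E_m(B)$ of the principal minors of order $m$ of a matrix $B$ is the $m$-th elementary symmetric function of its eigenvalues. Hence these probabilities add up to one.

The next lemma is a variant of known results. For $m=\nu$ see [3]. For $z\perp W$ the case $m<\nu$ is implicit in the stepwise analysis of [2]. We give a proof in the manner of [4].

**Lemma 1** *Let $S$ have the distribution $\mu_{W,m}$.*

1. *For every $z\in\mathbb C^s$ there are vectors $w(S)\in W$, which agree with $z$ on $S$, such that*
$$\mathbb E\,\|w(S)\|^2\le\frac{m}{\nu-m+1}\,\|z\|^2 .$$
2. *If $m=\nu$, then $\operatorname{Prob}(j\notin S)=1-P_{jj}=\operatorname{dist}(e_j,W)^2$.*

**Proof:** Only sets with $\det P_{SS}>0$ occur. For these we take $w(S)=(P_S)^*P_{SS}^{-1}z_S$. This vector lies in $W$ and agrees with $z$ on $S$. Since $P_S(P_S)^*=P_{SS}$, its squared norm is $z_S^*P_{SS}^{-1}z_S$, so that

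$$\det(P_{SS})\,\|w(S)\|^2=\det(P_{SS}+z_Sz_S^*)-\det P_{SS}.$$

The right-hand side is also nonnegative when $P_{SS}$ is singular. Summation over $S$ gives

$$\binom{\nu}{m}\,\mathbb E\,\|w(S)\|^2\le E_m(P+zz^*)-E_m(P).$$

We evaluate this difference in an orthonormal basis in which $P$ is diagonal. Let its diagonal entries be $D_i\in\{0,1\}$, and let $\zeta_i$ be the coordinates of $z$. The difference equals

$$\sum_{|T|=m}\ \sum_{i\in T}|\zeta_i|^2\prod_{j\in T\setminus\{i\}}D_j\ \le\ \binom{\nu}{m-1}\|z\|^2 .$$

Division by $\binom{\nu}{m}$ proves the first part.

For the second part write $P=UU^*$ with $U^*U=I_\nu$, so that $\det P_{SS}=|\det U_S|^2$. Let $u$ be the $j$-th row of $U$. The Cauchy–Binet formula gives $\operatorname{Prob}(j\notin S)=\det(I-u^*u)=1-P_{jj}$. □

Lyons ([11]: Section 6) proved that the volume distributions with $m=\nu$ increase stochastically with the subspace. With Strassen's coupling theorem [16], applied to consecutive pairs, this gives the following result.

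**Lemma 2** ([11], [16]; see [14]: Section 3)
*Let $W_1\subset\dots\subset W_n=\mathbb C^n$ be subspaces with $\dim W_k=k$. There is a random chain of sets $S_1\subset\dots\subset S_n$ in which each $S_k$ has the distribution $\mu_{W_k,k}$.*

Finally, we shall use the increasing weights

$$\omega_i=i\,(1+\ln i)^2,\qquad \omega_1=1,\qquad \sum_{i\ge1}\frac1{\omega_i}<1+\int_1^\infty\frac{dt}{t(1+\ln t)^2}=2 . \tag{5}$$

## 2 The convergence of GMRES and the comparison process

We first specify the subspace from which the eigenvalues are sampled. Let $\psi_0=\psi/\pi_{\{1,\dots,s\}}$. This polynomial has degree $d$ and does not vanish at $\lambda_1,\dots,\lambda_s$.

**Definition 3** *For $d<k\le n$ we put*

$$W_k=Y^*\psi_0(A)AK^{k-d}=\{\psi_0(\Lambda)\Lambda g(\Lambda)\gamma:\ \deg g<k-d\}.$$

The $\lambda_j$ are distinct and $\psi_0(\lambda_j)\lambda_j\gamma_j\neq0$, so $\dim W_k=k-d$. The range of $\psi_0(A)$ is annihilated by $\prod_{j\le s}(I-A/\lambda_j)$. It therefore lies in the range of $X$, on which $XY^*$ is the identity. It follows that

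$$XW_k=\psi_0(A)AK^{k-d}\subset AK^k . \tag{6}$$

For $d=0$ and $m=k$ the volume distribution is given by Vandermonde determinants: $\mu_{W_k,k}(S)$ is proportional to

$$\prod_{j\in S}|\gamma_j\lambda_j|^2\prod_{i,j\in S,\ i<j}|\lambda_i-\lambda_j|^2 .$$

**Theorem 1** *Let $k<n$ and $1\le m\le k-d$. Let $S$ have the distribution $\mu_{W_k,m}$, and put*

$$\delta=\frac{m\,\kappa^2}{k-d-m+1}.$$

*Then for all $\ell\ge0$ we have $\|r_{k+\ell}\|\le\|r^S_{k+\ell}\|$ for every $S$, and*

$$\mathbb E\,\|r^S_{k+\ell}\|^2\le(1+\delta)\,\|r_{k+\ell}\|^2 . \tag{7}$$

*For $d=0$ the factor is best possible: for all $k\ge m\ge1$ and $\kappa\ge1$ there is a system for which $\|r_k^S\|^2=(1+\delta)\|r_k\|^2>0$ for every set $S$ with $m$ elements.*

**Proof:** The first inequality is (4). Put $N=k+\ell$, and apply Lemma 1 to $W=W_k$ and $z=Y^*r_N$. By (6) we have $Xw(S)\in AK^k\subset AK^N$. Hence

$$r_N-Xw(S)=h(A)r_0\qquad\text{for some } h\in\Pi_N^1 .$$

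By (3), $h(\Lambda)\gamma=z-w(S)$, and this vector vanishes on $S$. As no $\gamma_j$ is zero, $\pi_S$ divides $h$. From (4) and the orthogonality in (2) we obtain

$$\|r_N^S\|^2\le\|r_N-Xw(S)\|^2=\|r_N\|^2+\|Xw(S)\|^2 .$$

Lemma 1, with $\nu=k-d$, gives

$$\mathbb E\,\|Xw(S)\|^2\le\|X\|^2\,\frac{m}{k-d-m+1}\,\|Y^*r_N\|^2\le\delta\,\|r_N\|^2 ,$$

which proves (7). The systems with equality are constructed in the first example of Section 3. □

Note that the correction $Xw(S)$ is taken from the Krylov subspace of step $k$, although the residual belongs to step $k+\ell$. This is why one distribution serves for all later steps.

The case $d=0$, $m=k$ deserves attention. The comparison process is then a new GMRES run, started at step $k$ from $\pi_S(A)r_0$ without any stored basis. In the root mean square it follows full GMRES at every later step within the factor $\sqrt{1+k\kappa^2}$. For smaller $m$ the factor is closer to one. For instance, for a normal matrix with $d=0$ and $m\le(k+1)/2$ it is at most $\sqrt2$.

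Jordan blocks enter $\delta$ only through their total order $d$. Ill-conditioned simple eigenvalues may also be counted in $d$, and their eigenvectors are then left out of $X$ and $Y$.

For one fixed set of eigenvalues we obtain the following comparison of the reduction factors.

**Corollary 1** *Under the assumptions of Theorem 1 there is a set $S$ with $m$ elements such that, for all $\ell\ge0$,*

$$\frac{1}{\sqrt{1+2\delta\omega_{\ell+1}}}\ \frac{\|r^S_{k+\ell}\|}{\|r^S_k\|}\ \le\ \frac{\|r_{k+\ell}\|}{\|r_k\|}\ \le\ \sqrt{1+2\delta}\ \frac{\|r^S_{k+\ell}\|}{\|r^S_k\|}.$$

**Proof:** For $k+\ell\ge n$ all three expressions vanish. For $k+\ell<n$ put $\xi_\ell=\|r^S_{k+\ell}\|^2/\|r_{k+\ell}\|^2-1\ge0$. By (5) and (7) the mean of $\sum_\ell\xi_\ell/\omega_{\ell+1}$ is at most $2\delta$. So there is one $S$ with $0\le\xi_\ell\le2\delta\omega_{\ell+1}$ for all these $\ell$. The two reduction factors have the quotient $\sqrt{(1+\xi_0)/(1+\xi_\ell)}$, and the result follows. □

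So far the sets for different values of $k$ are unrelated. The next theorem shows that they can be taken nested, and such that they contain every eigenvalue whose eigenvector has reached a moderate accuracy.

**Theorem 2** *Let $A$ be diagonalizable. Its eigenvalues and eigenvectors $Xe_j$ can be numbered, depending on $r_0$, so that the following holds with $S_k=\{1,\dots,k\}$.*

1. *For all $1\le k\le N\le n$,*
$$\|r_N\|\le\|r_N^{S_k}\|\le\Bigl\|\prod_{j=1}^N\Bigl(I-\frac{A}{\lambda_j}\Bigr)r_0\Bigr\|\le\sqrt5\,\kappa\,N(1+\ln N)\,\|r_N\| .$$
2. *If $\kappa^2\sin^2\angle(Xe_j,AK^k)\le 1/(4\omega_k)$, then $j\le k$.*

**Proof:** Here $W_k=X^{-1}AK^k$. These subspaces are nested, and we take the random chain $S_1\subset\dots\subset S_n$ of Lemma 2. We exclude two events, each of probability less than $1/2$.

For $N<n$ let $\xi_N=\|r_N^{S_N}\|^2/\|r_N\|^2-1\ge0$. Theorem 1, with $m=k=N$ and $\ell=0$, gives $\mathbb E\,\xi_N\le N\kappa^2$. By Markov's inequality and (5),

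$$\operatorname{Prob}\bigl(\xi_N>4\kappa^2N\omega_N\text{ for some }N<n\bigr)\le\sum_N\frac1{4\omega_N}<\frac12 . \tag{8}$$

Next put $\sigma_j(k)=\operatorname{dist}(e_j,W_k)^2$. This quantity does not increase with $k$, and $\sigma_j(n)=0$. By Lemma 1 it equals $\operatorname{Prob}(j\notin S_k)$, so that $\sum_j(1-\sigma_j(k))=k$. Let $k_j$ be the first $k\ge1$ with $\sigma_j(k)\le1/(4\omega_k)$, and label the eigenvalues for the moment so that $k_1\le\dots\le k_n$.

We claim that $k_j\ge j$ for all $j$. If not, let $t+1$ be the first index for which this fails. Then $t\ge1$, $k_j\le t$ for $j\le t+1$, and $k_j\ge j$ for $j\le t$. Therefore

$$\sum_{j=1}^{t+1}\sigma_j(t)\le\sum_{j=1}^{t+1}\frac1{4\omega_{k_j}}\le\sum_{j=1}^{t}\frac1{4\omega_j}+\frac14<1 .$$

This gives $\sum_j(1-\sigma_j(t))>t$, which is a contradiction. The claim implies that

$$\operatorname{Prob}\bigl(j\notin S_{k_j}\text{ for some }j\bigr)\le\sum_j\frac1{4\omega_j}<\frac12 . \tag{9}$$

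We fix a chain for which neither event occurs, and renumber the eigenvalues in the order in which they enter it.

The product in part 1 is $r_N^{S_N}$. Since $\pi_{S_k}$ divides $\pi_{S_N}$, the first two inequalities follow from (4). For $N<n$ the third follows from $1+\xi_N\le1+4\kappa^2N\omega_N\le5\kappa^2N\omega_N$, and for $N=n$ both sides are zero.

For part 2 we note that

$$\sigma_j(k)\le\|X^{-1}\|^2\operatorname{dist}(Xe_j,AK^k)^2\le\kappa^2\sin^2\angle(Xe_j,AK^k).$$

The hypothesis thus gives $k\ge k_j$, and so $j\in S_{k_j}\subset S_k$. □

We now return to the bounds in [18]. Let $p\in\Pi_k^1$ be, for instance, the FOM or the GMRES polynomial. Its zeros are the Ritz values or the harmonic Ritz values, respectively. A choice of $a$ zeros corresponds to a factorization

$$p=\vartheta g,\qquad \vartheta\in\Pi_a^1,\quad g\in\Pi^1_{k-a}, \tag{10}$$

where a degree deficiency counts as a zero at infinity. We put

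$$\varepsilon^{(\ell)}(S)=\min_{q\in\Pi_\ell^1}\max_{j\notin S}|q(\lambda_j)| .$$

Estimating the comparison process in Corollary 1 by $\varepsilon^{(\ell)}(S)$ would introduce $\kappa$ a second time. The following theorem avoids this, and it allows a part of $S$ to be prescribed.

**Theorem 3** *Let $A$ be diagonalizable, let $0\le a\le k<n$, and let $p$ be as in (10). Let $R$ be a set of $a$ indices, and let $F$ be such that $|\pi_R(\lambda_j)|\le F|\vartheta(\lambda_j)|$ for $j\notin R$. For every $0\le m\le k-a$ there is a set $S\supset R$ with $a+m$ elements such that, for all $\ell\ge0$,*

$$\|r_{k+\ell}\|\le\kappa F\,\sqrt{\frac{k-a+1}{k-a-m+1}}\ \varepsilon^{(\ell)}(S)\,\|p(A)r_0\| .$$

**Proof:** Consider GMRES for the diagonal matrix with entries $\lambda_j$, $j\notin R$, and the starting residual with the nonzero entries $\pi_R(\lambda_j)\gamma_j$. After $k-a$ steps its residual norm $\rho$ satisfies

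$$\rho\le\|(g\pi_R)(\Lambda)\gamma\|\le F\|p(\Lambda)\gamma\|\le F\|X^{-1}\|\,\|p(A)r_0\| .$$

This system has eigenvector condition number one. We apply Theorem 1 to it, at step $k-a$ and with $\ell=0$, and select a set for which the mean is not exceeded. (For $m=0$ no selection is needed.) After multiplication by $\pi_R$ we obtain $S\supset R$ and a multiple $h\in\Pi_k^1$ of $\pi_S$ with

$$\|h(\Lambda)\gamma\|^2\le\frac{k-a+1}{k-a-m+1}\,\rho^2 .$$

For every $q\in\Pi^1_\ell$ we now have

$$\|r_{k+\ell}\|\le\|Xq(\Lambda)h(\Lambda)\gamma\|\le\|X\|\,\max_{j\notin S}|q(\lambda_j)|\ \|h(\Lambda)\gamma\| ,$$

and minimization over $q$ completes the argument. □

For $m=0$ and the FOM polynomial this is ([18]: Theorem 3). For $m=0$ and $p=p_k$ it is the bound of [1], [5] in its form with $\kappa$. At the other extreme we may take $R$ empty, $F=1$ and $p=p_k$. Then

$$\|r_{k+\ell}\|\le\sqrt2\,\kappa\,\varepsilon^{(\ell)}(S)\,\|r_k\|$$

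for some set of $\lfloor (k+1)/2\rfloor$ eigenvalues, even if GMRES stagnates at step $k$.

The comparison process in (1) admits no lower bound. Its factor, however, can always be kept small by matching the eigenvalues to the given Ritz values. The proof uses the classical maximal determinant argument of Fekete.

**Theorem 4** *Let $A$ be diagonalizable, let $1\le a\le k<n$, and let $p$ be as in (10). There is a set $R$ of $a$ indices with*

$$|\pi_R(\lambda_j)-\vartheta(\lambda_j)|\le a\,|\vartheta(\lambda_j)|\qquad\text{for all } j, \tag{11}$$

*so that Theorem 3 applies with $F=a+1$. Let $r'_\ell$ be the residuals of GMRES started from $p(A)r_0$, with the eigenvector components in $R$ set to zero. Then*

$$\|r_{k+\ell}\|\le(1+a\kappa)\,\|r'_\ell\|\qquad\text{for all }\ell\ge0 .$$

**Proof:** Suppose first that $\vartheta$ has no zero in the spectrum. The $n\times a$ matrix $M$ with entries $\lambda_j^i/\vartheta(\lambda_j)$, $1\le i\le a$, has rank $a$. Choose $R$ such that $|\det M_R|$ is maximal. By Cramer's rule all entries of $MM_R^{-1}$ have modulus at most one.

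The polynomial $\pi_R-\vartheta$ has degree at most $a$ and vanishes at zero. Hence the vector with entries $f_j=\pi_R(\lambda_j)/\vartheta(\lambda_j)-1$ lies in the range of $M$, and $f=MM_R^{-1}f_R$. Since $f_j=-1$ on $R$, we obtain $|f_j|\le a$, which is (11).

If $\vartheta$ has a zero in the spectrum, we apply this to $\vartheta(t)+\eta t$ and let $\eta\to0$ along a sequence on which $R$ is constant. In both cases we can write $\pi_R(\lambda_j)=(1+f_j)\vartheta(\lambda_j)$ with $|f_j|\le a$.

Let $q\in\Pi_\ell^1$ be the GMRES polynomial for $r'_\ell$. Comparing eigenvector components, which are zero on both sides for $j\in R$, we find

$$(q\pi_Rg)(A)r_0=\bigl(I+X\operatorname{diag}(f_j)X^{-1}\bigr)r'_\ell .$$

As $q\pi_Rg\in\Pi^1_{k+\ell}$, the result follows from (2). □

Theorem 1 does not delete defective eigenvalues. For these, and for any prescribed group of eigenvalues, the correction used in its proof still gives a two-sided comparison, but with a factor that depends on the process.

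**Proposition 1** *Let $\pi$ be as in Definition 1, with $1\le\deg\pi\le k<n$. Let $L$ be the orthogonal complement of the range of $\pi(A)$, and let $\varphi_k$ be the largest angle between a nonzero vector of $L$ and $AK^k$. Then for all $N\ge k$*

$$\cos\varphi_k\,\|r_N^\pi\|\le\|r_N\|\le\|r_N^\pi\| .$$

**Proof:** Let the columns of $Z$ be an orthonormal basis of $L$. We have $Z^*h(A)r_0=0$ if and only if $h(A)r_0=\pi(A)f(A)r_0$ for some polynomial $f$. Since $\pi$ divides $\psi$, this means that $\pi$ divides $h$.

Let $Q$ be the orthogonal projector onto $AK^k$, and put $C=Z^*QZ$. The smallest eigenvalue of $C$ is $\cos^2\varphi_k$, and we may assume that it is positive. The vector $w=QZC^{-1}Z^*r_N$ lies in $AK^k$, and $Z^*(r_N-w)=0$. Since $Qr_N=0$, we have $\|w\|=\|Br_N\|$ with $B=C^{-1/2}Z^*(I-Q)$. Now $BB^*=C^{-1}-I$, so that $\|B\|=\tan\varphi_k$. By (2) and (4),

$$\|r_N\|^2\le\|r_N^\pi\|^2\le\|r_N\|^2+\|w\|^2\le\|r_N\|^2/\cos^2\varphi_k .\qquad\square$$

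## 3 Examples

All four examples can be checked by hand. The first proves the sharpness in Theorem 1. The second shows why we changed the comparison process, and the third why defective eigenvalues are counted in $d$. In the last one eigenvalues are deleted although no Ritz value converges.

In the first example let $n=k+1$, let $\lambda_1,\dots,\lambda_n$ be any distinct nonzero numbers, and let $\kappa\ge1$. With $e=(1,\dots,1)^T$ we take

$$X=\kappa\Bigl(I-\frac{ee^T}{n}\Bigr)+\frac{ee^T}{n},\qquad A=X\Lambda X^{-1},\qquad \gamma_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad r_0=X\gamma .$$

The condition number of $X$ is $\kappa$. By Lagrange interpolation, $\sum_j\gamma_jh(\lambda_j)=h(0)$ whenever $\deg h\le k$. Therefore $h\mapsto z=h(\Lambda)\gamma$ maps $\Pi^1_k$ bijectively onto the hyperplane $e^Tz=1$. On this hyperplane

$$\|h(A)r_0\|^2=\|Xz\|^2=\frac1n+\kappa^2\Bigl(\|z\|^2-\frac1n\Bigr).$$

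The minimum is attained at $z=e/n$, so that $\|r_k\|^2=1/n$. If $z$ has to vanish on a set $S$ with $m$ elements, then the minimum of $\|z\|^2$ is $1/(n-m)$. For every such $S$ we obtain

$$\frac{\|r_k^S\|^2}{\|r_k\|^2}=1+\frac{m\kappa^2}{k-m+1}.$$

This completes the proof of Theorem 1. For $\kappa=1$ and positive $\lambda_j$ the matrix is symmetric positive definite.

The same system shows that the value $F=a+1$ in Theorem 4 cannot be lowered. Take $a=k$ and $\vartheta=p_k$. For any $R$, the one index $j\notin R$ satisfies $\pi_R(\lambda_j)\gamma_j=1$, whereas $p_k(\lambda_j)\gamma_j=1/(k+1)$.

In the second example we take

$$A=\operatorname{diag}(1,\,1+\eta,\,2,\,2+\eta),\qquad r_0=(1,1,\tau,\tau)^T,\qquad k=m=\ell=1,$$

with $\tau>0$ fixed and $\eta\downarrow0$. The Ritz value tends to $(1+2\tau^2)/(1+\tau^2)$ and the harmonic Ritz value to $(1+4\tau^2)/(1+2\tau^2)$. Both limits lie strictly between 1 and 2, and they are close to 1 for small $\tau$. All four components of the first FOM or GMRES residual thus have nonzero limits.

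After any one component has been set to zero, there remain components at eigenvalues $t_1\to1$ and $t_2\to2$. Every $q\in\Pi_1^1$ satisfies $t_2q(t_1)-t_1q(t_2)=t_2-t_1$, so $\|r'_1\|$ stays away from zero. The same holds for the factor $F$, as one sees at an eigenvalue of the pair that was left intact. The right-hand side of (1) is therefore bounded below by a positive constant, for either kind of Ritz value.

On the other hand, a polynomial in $\Pi_2^1$ that vanishes at one eigenvalue of each pair shows that

$$\|r_2\|\le\|r_2^{\{j\}}\|=O(\eta)\qquad\text{for every } j.$$

The process of Definition 1 reproduces the sudden acceleration, which (1) misses by a factor of order at least $1/\eta$. The reason is that $I-A/\lambda_j$ also damps the neighbour of $\lambda_j$.

In the third example $A$ is a Jordan block:

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad r_0=\begin{pmatrix}1\\ \eta\end{pmatrix},\qquad \eta>0 .$$

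The only admissible divisor of degree one is $\pi(t)=1-t$, and $\|r_1^\pi\|=\eta$. The polynomial $1-t/(1+\eta)$ gives $\|r_1\|\le\eta^2/(1+\eta)$. The quotient $\|r_1^\pi\|/\|r_1\|$ is unbounded, although the Jordan basis is orthonormal. So the case $d=0$ of Theorem 1 has no counterpart for defective matrices with a factor that depends only on $k$, $m$ and the condition number of that basis.

The last example is taken from ([18]: Section 3). Let $A=\alpha I+C$, where $C$ is the cyclic shift of order 100 and $\alpha=1.2$, and let $r_0=e_1$. Before termination all Ritz values equal $\alpha$, at distance one from the spectrum. For $k<100$ the vectors $(A-\alpha I)^ir_0$, $0\le i\le k$, are orthonormal, which gives

$$\|r_k\|^{-2}=\sum_{i=0}^k\alpha^{2i}.$$

Let $S$ correspond to the 20 eigenvalues with $(\lambda-\alpha)^{20}=1$. Then $\pi_S(t)=((t-\alpha)^{20}-1)/(\alpha^{20}-1)$, and

$$\|r_{20}^S\|=\frac{\sqrt2}{\alpha^{20}-1}\approx0.0379,\qquad \|r_{20}\|\approx0.0144 .$$

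The quotient is about $2.63$, where Theorem 1 guarantees a set with quotient at most $\sqrt{21}\approx4.58$. The deleted eigenvalues are spread evenly over the circle, and the convergence does not accelerate.

## 4 Conclusions

For a diagonalizable matrix, GMRES behaves from any step $k$ on like a process in which up to $k$ suitably selected eigenvalues are missing. The comparison holds in both directions, it requires no convergence of Ritz values, and its mean square factor is sharp. With $k$ eigenvalues deleted, it shows that a suitable restart vector can replace the whole Krylov basis at the cost of a factor $\sqrt{1+k\kappa^2}$ in the root mean square. Whether the convergence becomes faster depends on where the deleted eigenvalues lie. Since their selection uses the spectrum, this is a tool for analysis rather than an algorithm, and it says little when $\kappa$ is very large.

Two quantitative questions remain open. We do not know whether the growth with $\ell$ in the lower bound of Corollary 1 can be avoided, for one fixed set and with a factor independent of $n$. Also, by the first example the factor in Theorem 2 must be at least $\sqrt{1+N\kappa^2}$ in general, and its true order between $\kappa\sqrt N$ and $\kappa N\log N$ is not determined here.
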